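\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Contracts with Many Signals, via Gaussian Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal wants an agent to gather data about a $d$-dimensional outcome from several sources, each with a constant marginal cost.
The data are hidden and payments must be nonnegative.
Papireddygari and Waggoner found the least expected payment for one signal and left the case of several signals open.
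We solve it for Gaussian sources and an agent who fixes her sample sizes in advance.
The price of a plan with nonsingular information is the larger of its cost and twice the top eigenvalue of a matrix whose trace is that cost.
A semidefinite program selects the matrix.

Our main result is that the same formula, applied to Fisher information, gives the large-sample price for all smooth, identifiable sources with finite alphabets and full support, even against an agent who samples adaptively.
It covers plans whose sample sizes are asymptotically a continuous function of the outcome, with incentives required up to lower-order terms.
In both settings, limited liability at most doubles the price of an efficient plan, and it is free exactly when the cost can be split among directions with none taking more than half.
Finally, we add a costly hidden action to a Gaussian model.
We characterize the feasible plans, price them exactly for $d\le2$, and price them in every dimension up to a factor that tends to one as the agent's free precision vanishes.
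\end{abstract}

\section{Introduction}
An expert who is hired to make a forecast usually has many ways to learn.
Her sources overlap and differ in cost, and she can consult each of them repeatedly.
Her employer sees none of this work and must judge it by comparing the forecast with what happens.

\citet{pw} model such a relationship with a menu of contracts, which they show is equivalent to a proper scoring rule.
When the agent's only decision is whether to buy one signal, they find the cheapest menu in closed form.
They also give a linear program for a general problem in which a hidden action follows the signal.
The first question they leave open is what happens when several signals are available.
They also ask which plans are feasible in the general problem, and how to optimize over plans.

With several signals, the agent can replace one source by another, and she can let early observations guide her later purchases.
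A linear program must then contend with a very large set of deviations, and it says little about the answer.
We look for the answer itself in the following game.
\begin{enumerate}
\item The principal posts a menu of contracts.
\item The agent privately buys data from any of $k$ sources.
\item The agent picks a contract.
\item In the general problem, the agent then takes a costly hidden action.
\item An outcome $W\in\reals^d$ is observed, and the chosen contract is paid.
\end{enumerate}

\paragraph{Examples.}
A newspaper hires a pollster to forecast $d$ elections.
The pollster can sample from several panels, each informative about a different mixture of voters.
The newspaper wants a particular allocation across panels, but sees only the forecast and the results.
For the general problem, consider a supplier who inspects a workpiece with several gauges and then machines it with more or less care.
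The buyer sees only the final error.

\paragraph{Limited liability.}
If the agent could be fined, the principal could use a quadratic scoring rule and add a constant that just covers her costs.
We require nonnegative payments.
The \emph{price} of a plan, meaning the least expected payment that induces it, may then exceed its \emph{cost}.
The difference is the agent's rent.

\subsection{Our results}
\paragraph{One formula.}
Suppose a plan leaves the forecast with a nonsingular error covariance $S$.
Say that a matrix $M\succeq0$ \emph{supports} the plan if an agent who bore the quadratic loss with weight $M$ would choose it.
All of our results concern the quantity
\begin{equation}\label{eq:formula}
\pi=\min_{M\text{ supporting}}\ \max\{\text{cost},\ 2\lmax(MS)\}.
\end{equation}
In pure information acquisition the trace of $MS$ equals the cost, so its eigenvalues divide the cost among $d$ directions.
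Hence $\pi$ is at most twice the cost whenever it is finite.
It equals the cost exactly when some supporting matrix assigns at most half of the cost to every direction.

\paragraph{Gaussian signals.}
Suppose the sources are linear with Gaussian noise and the agent chooses her sample sizes in advance.
Then the price is exactly $\pi$, for every prior with a positive density on $\reals^d$ (Theorem~\ref{thm:gauss}).
It is approached by contracts shaped like Gaussian bells.
As consequences, D-optimal designs need no rent when $d\ge2$, and delegation multiplies the optimal sum of quadratic loss and expenditure by at most $\sqrt2$.

\paragraph{Smooth signals and adaptive agents.}
Our main result (Theorem~\ref{thm:main}) removes both Gaussianity and advance choice.
The sources are arbitrary smooth, jointly identifiable families with full support on finite alphabets, and the agent may use any adaptive strategy.
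A plan asks for about $nx_i(W)$ draws from source $i$, where $x$ is continuous and the total is always $O(n)$.
With incentives required up to $o(n)$, its price is $n\E\pi(W)+o(n)$, where $\pi(w)$ is computed from the Fisher information at $w$.
If positive definite supporting matrices exist, then at this price every best response gathers the intended information.

The usual normal approximations do not give the lower bound.
Payments are unbounded, so a menu can put all of its incentives on events of vanishing probability.
We instead show that an agent with less data can imitate the intended data \emph{multiplicatively}, event by event.

\paragraph{The general problem.}
Finally, we treat a Gaussian model with adaptive acquisition and a costly hidden action, in which only the final error is observed (Theorem~\ref{thm:general}).
A plan is feasible if and only if it has a supporting matrix.
Its price is $\pi$ when $d\le2$.
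In any dimension the price lies between $\pi$ and $\pi/(1-\delta)$, where $\delta$ bounds the fraction of the planned precision that the agent has for free.

\subsection{Related work}
\paragraph{Information acquisition.}
Apart from \citet{pw}, the closest work is \citet{wu}.
There the agent chooses one precision parameter of a location signal, and transfers are bounded on both sides.
Wu characterizes when cutoff transfers are optimal, both for maximizing precision and for minimizing payment, and extends the first result to spherically symmetric signals.
The one-parameter likelihood bound behind our factor of two appears in that analysis, and we do not claim the case of a single Gaussian source as a contribution.
Our subject is substitution among sources, non-Gaussian data and adaptivity.

\citet{osband} and \citet{neyman} study incentives for precision with one source.
\citet{hartline} approximate optimal bounded scoring rules for separate tasks.
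\citet{chen} learn a scoring rule when the agent picks from a finite list of experiments.
\citet{whitmeyer} and \citet{clark} allow arbitrary experiments at a posterior-separable cost.
\citet{liang} study attention to correlated Gaussian sources, without contracts.
Work on paying for statistical data includes \citet{cai}, \citet{anan} and \citet{hu}.
To our knowledge, none of these determines the limited liability price of a design over overlapping sources.

\paragraph{Contract theory.}
\citet{laux} showed that paying only when all of several tasks succeed reduces rents; see \citet{saig} for an algorithmic treatment.
Our bells apply this idea to the $d$ directions of one forecast.
Our general problem is a form of delegated expertise \citep{demski}.
Gaussian-kernel scores have been used for other purposes, for instance by \citet{ramdas}.

\paragraph{Statistics.}
Supporting matrices are the certificates in the equivalence theorems of optimal design \citep{pukelsheim}.
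Our lower bounds use a multiplicative version of Le Cam's simulation of one experiment by another.
Passing off a small sample as a larger one through a sufficient statistic is the idea of sample amplification \citep{axelrod}, where error is measured in total variation.
We take the device of smoothing multinomial counts with uniform noise from \citet{carter}.

\section{Preliminaries}
\paragraph{Variable definitions.}
A \emph{contract} is a nonnegative function $t$ of the outcome $W$, and a \emph{menu} is a jointly measurable family of contracts.
The agent may randomize, and she maximizes expected payment minus expected cost.
She can secure utility zero by doing nothing, so an optimal strategy satisfies participation.
A menu \emph{elicits} a plan if following the plan is optimal and has finite expected payment.
The plan's \emph{price} is the infimum of that payment over eliciting menus.

We write $\ip AB=\tr(AB)$, and $\varphi_S$ for the density of $\Normal(0,S)$.
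A \emph{design} is a vector $x\in\reals^k_+$ with cost $\kappa\cdot x$, where each $\kappa_i>0$.
In each model, a design determines an error covariance $S(x)$, which is smooth near the designs that we price.
At such a design put $S=S(x)\succ0$ and $D_i=-\partial S/\partial x_i$.

\begin{definition}[Supporting matrix]
A matrix $M\succeq0$ \emph{supports} $x$ if $\ip M{D_i}\le\kappa_i$ for every $i$, with equality whenever $x_i>0$.
\end{definition}
These are the optimality conditions for minimizing $\ip M{S(x)}+\kappa\cdot x$, which is convex in all of our models.
They imply
\begin{equation}\label{eq:support}
\sum_i(x_i'-x_i)\ip M{D_i}\le\kappa\cdot(x'-x)\qquad\text{for all }x'\in\reals_+^k.
\end{equation}
We call a design \emph{efficient} if it has a supporting matrix.
Formula \eqref{eq:formula} is the semidefinite program
\begin{equation}\tag{P1}\label{P1}
\pi(x)=\min\Big\{P\ :\ P\ge\kappa\cdot x,\quad M\text{ supports }x,\quad M\preceq\tfrac P2S^{-1}\Big\},
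\end{equation}
with $\pi(x)=\infty$ if $x$ is not efficient.

\paragraph{Information structure.}
In Sections~\ref{sec:gauss} and~\ref{sec:smooth}, source $i$ has an information matrix $F_i\succeq0$, and $S(x)=J(x)^{-1}$ with $J(x)=\sum_ix_iF_i$.
Then $D_i=SF_iS$ and $\sum_ix_iD_i=S$.
So for every supporting $M$,
\begin{equation}\label{eq:trace}
\tr(MS)=\kappa\cdot x,\qquad\text{and hence}\qquad\max\{1,2/d\}\,\kappa\cdot x\le\pi(x)\le2\kappa\cdot x.
\end{equation}

\begin{example}
Three sources measure $W_1$, $W_2$ and $W_1+W_2$, each with unit noise and unit cost.
The design $(1,1,0)$ has $S=I$ and costs $2$.
If the third source did not exist, $M=I$ would support it, giving $\pi=2$.
The presence of that source forces $M_{12}\le-\frac12$, so $\pi=3$.
A source that is never used therefore raises the price by half.
The design $(1,1,1)$ is supported by $M=\frac32J$ and also has $\pi=3$, so the principal can request the third signal at no extra charge.
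\end{example}

\subsection{Bell contracts}
A \emph{bell} is a function $b(u)=\alpha\exp(-u^\top Bu/2)$ with $\alpha>0$ and $B\succeq0$.
Completing the square shows that, for $Z\sim\Normal(0,S')$ and any $h\in\reals^d$,
\begin{equation}\label{eq:bell}
\E b(h+Z)\le\E b(Z)=V(S'):=\alpha\det(I+BS')^{-1/2}.
\end{equation}
This value is generally not concave in the agent's precision, so first-order conditions do not establish optimality.
The next lemma gives conditions under which it still lies below its tangent plane.

\begin{lemma}\label{lem:bell}
Let $S=S_0+\sum_rK_r^{-1}$, with $S_0\succeq0$ and finitely many $K_r\succ0$.
Let $M\succeq0$, and suppose that $P>2\lmax(MS)$ and $P\ge\sum_r\ip M{K_r^{-1}}$.
Put $R=2M/P$, and take the bell with
\[
B=(I-RS)^{-1}R,\qquad\alpha=P\det(I-RS)^{-1/2}.
\]
Then $V(S)=P$, and for all $K_r'\succ0$,
\[
V\Big(S_0+\sum_r(K_r')^{-1}\Big)\le P+\sum_r\ip{K_r^{-1}MK_r^{-1}}{K_r'-K_r}.
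\]
If $M\succ0$ and $P>\sum_r\ip M{K_r^{-1}}$, then $B\succ0$, and equality requires $K_r'=K_r$ for all $r$.
\end{lemma}
\begin{proof}
We have $R^{1/2}SR^{1/2}\prec I$.
So $B=R^{1/2}(I-R^{1/2}SR^{1/2})^{-1}R^{1/2}$ is positive semidefinite, and it is definite if $M$ is.
Let $S'=S_0+\sum_r(K_r')^{-1}$.
Since $I+BS'=(I-RS)^{-1}(I+R(S'-S))$,
\[
V(S')=P\det(A)^{-1/2},\qquad\text{where }A=I+R^{1/2}(S'-S)R^{1/2}.
\]
In particular, $V(S)=P$.

Let $K_r^{-1/2}K_r'K_r^{-1/2}$ have eigenvalues $\chi_{rj}$ and orthonormal eigenvectors $u_{rj}$.
Put $g_{rj}=R^{1/2}K_r^{-1/2}u_{rj}$.
Then
\[
A=I+\sum_{r,j}(\chi_{rj}^{-1}-1)g_{rj}g_{rj}^\top,\qquad\sum_{r,j}g_{rj}g_{rj}^\top=R^{1/2}(S-S_0)R^{1/2}\prec I.
\]
Thus for a unit vector $q$, the number $q^\top Aq$ is an average of the $\chi_{rj}^{-1}$, with weights $(q\cdot g_{rj})^2$, and of $1$, with the remaining weight.
By the AM--GM inequality it is at least $\prod_{r,j}\chi_{rj}^{-(q\cdot g_{rj})^2}$.
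Multiplying over an orthonormal eigenbasis of $A$ gives $\det A\ge\prod_{r,j}\chi_{rj}^{-|g_{rj}|^2}$.

Next, $\sum_{r,j}|g_{rj}|^2/2=\sum_r\ip M{K_r^{-1}}/P\le1$.
So AM--GM applies again:
\[
\frac{V(S')}P\le\prod_{r,j}\chi_{rj}^{|g_{rj}|^2/2}\le1+\sum_{r,j}\frac{|g_{rj}|^2}2(\chi_{rj}-1)=1+\frac1P\sum_r\ip{K_r^{-1}MK_r^{-1}}{K_r'-K_r}.
\]
Under the strict hypotheses, all weights in this second average are positive, including the weight on $1$.
Equality then forces every $\chi_{rj}=1$.
\end{proof}

\subsection{Forging a better signal}
Our lower bounds all use one deviation: the agent buys a different design and behaves as though she had bought the intended one.
For $S,S'\succ0$, let $\lambda_j$ be the eigenvalues of $S^{-1}S'$ and define
\[
\beta(S,S')=\prod_j\max\{1,\lambda_j\}^{-1/2}.
\]
\begin{lemma}\label{lem:forge}
There is a matrix $S''\succeq S'$ with $\varphi_{S''}\ge\beta(S,S')\,\varphi_S$ everywhere.
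The eigenvalues of $S^{-1}S''$ are $\max\{1,\lambda_j\}$.
\end{lemma}
\begin{proof}
Choose coordinates in which $S=I$ and $S'=\operatorname{diag}(\lambda_j)$.
Take $S''=\operatorname{diag}(\max\{1,\lambda_j\})$ and compare the densities one coordinate at a time.
\end{proof}
An agent whose error covariance is $S'$ can add noise to reach $S''$.
Because payments are nonnegative, she then keeps at least a fraction $\beta$ of what she would earn with $S$.
We now show that deterring these deviations produces a supporting matrix.

\begin{lemma}\label{lem:dual}
Suppose that $\kappa\cdot x\le P<\infty$ and that
\[
P\big(1-\beta(S(x),S(x'))\big)\ge\kappa\cdot(x-x')
\]
for all $x'\in\reals^k_+$ near $x$.
Then $P\ge\pi(x)$.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the set of $z\in[-1,1]^k$ with $z_i\le0$ whenever $x_i=0$.
Let $\mathcal M=\{M:0\preceq M\preceq\frac P2S^{-1}\}$.
Fix $z\in\mathcal Z$, put $D=\sum_iz_iD_i$, and let $\tau$ be the sum of the positive eigenvalues of $S^{-1/2}DS^{-1/2}$.
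At $x'=x-\epsilon z$ we have $S(x')=S+\epsilon D+o(\epsilon)$, so $1-\beta=\epsilon\tau/2+o(\epsilon)$.
The hypothesis gives
\[
\kappa\cdot z\le P\tau/2=\max_{M\in\mathcal M}\ip MD.
\]
Both $\mathcal Z$ and $\mathcal M$ are compact and convex.
By the minimax theorem, a single $M\in\mathcal M$ satisfies $\sum_iz_i(\ip M{D_i}-\kappa_i)\ge0$ for all $z\in\mathcal Z$.
Taking $z$ to be a signed coordinate vector shows that $M$ supports $x$.
So $(P,M)$ is feasible for \eqref{P1}.
\end{proof}

\section{Gaussian Signals}\label{sec:gauss}
\subsection{Model and optimization problem}
The outcome $W$ has a density $p_0$ that is positive on $\reals^d$.
An amount $x_i>0$ of source $i$ reveals $A_iW$ plus independent $\Normal(0,I/x_i)$ noise, where $A_i$ is any matrix with $d$ columns.
Thus $F_i=A_i^\top A_i$.
As in \citet{pw}, the agent makes her acquisition decision before she sees any data.
A plan is a design $x$ with $J(x)\succ0$.

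The least squares estimate $Y$ has law $\Normal(W,S(x))$ given $W$.
The residuals are independent of $(Y,W)$.
So we may regard the agent's choice of contract as a randomized function of $Y$.

\subsection{Results}
\begin{theorem}\label{thm:gauss}
In this model, a plan $x$ can be elicited if and only if it is efficient.
Its price is then $\pi(x)$, whatever the positive density $p_0$.
\end{theorem}
\begin{proof}
Suppose a menu elicits $x$ with expected payment $P$, so that $P\ge\kappa\cdot x$.
Let $\bar t(y,w)\ge0$ be the expected payment when $Y=y$ and $W=w$.
Then
\[
P=\iint p_0(w)\,\varphi_S(y-w)\,\bar t(y,w)\,dy\,dw.
\]
The agent could buy a nearby $x'$, add noise to her estimate as in Lemma~\ref{lem:forge}, and treat the result as $Y$.
She would be paid at least $\beta(S(x),S(x'))P$ and would save $\kappa\cdot(x-x')$.
Since this is not profitable, Lemma~\ref{lem:dual} gives $P\ge\pi(x)$.

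Conversely, let $M$ be optimal in \eqref{P1} and let $P>\pi(x)$.
For $\gamma>0$, put $K=\gamma I+J(x)$ and $M_\gamma=KSMSK$.
As $\gamma\to0$, we have $K^{-1}\to S$ and $M_\gamma\to M$.
So by \eqref{eq:trace}, for small $\gamma$, Lemma~\ref{lem:bell} applies to the covariance $K^{-1}$, the matrix $M_\gamma$ and the payment $P$.
Let $b$ be the resulting bell, and offer the contracts
\begin{equation}\label{eq:menu}
t_m(w)=\frac{\varphi_{I/\gamma}(w)}{p_0(w)}\,b(w-m),\qquad m\in\reals^d.
\end{equation}
For any design and any rule for choosing $m$, the expected payment equals the expectation of $b(W-m)$ under the prior $\Normal(0,I/\gamma)$.
Under that prior, design $x'$ gives a normal posterior with precision $\gamma I+J(x')$.
By \eqref{eq:bell}, Lemma~\ref{lem:bell} and \eqref{eq:support}, the best expected payment from $x'$ is
\[
V\big((\gamma I+J(x'))^{-1}\big)\le P+\ip{SMS}{J(x')-J(x)}\le P+\kappa\cdot(x'-x),
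\]
with equality at $x'=x$.
So the menu elicits $x$ and pays $P$.
\end{proof}

In this construction it is optimal to choose $m=K^{-1}J(x)Y$, from which the principal can recover $Y$.
We now apply the formula to two standard design goals.

\begin{corollary}\label{cor:design}
Suppose that $\sum_iF_i\succ0$.
\begin{enumerate}
\item[(a)] A D-optimal design, meaning one that maximizes $\det J(x)$ at a given positive cost, has price $\max\{1,2/d\}\,\kappa\cdot x$.
\item[(b)] Let $Q\succ0$, and let $x^*$ minimize $\ip Q{S(x)}+\kappa\cdot x$, with value $L^*$.
Then
\[
L^*\le\inf_x\big[\ip Q{S(x)}+\pi(x)\big]\le\sqrt2\,L^*.
\]
The lower bound is attained if no eigenvalue of $QS(x^*)$ exceeds half of its trace.
The upper bound is attained if $d=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the optimality conditions say that $M=(\kappa\cdot x/d)J(x)$ supports $x$.
This matrix attains the lower bound in \eqref{eq:trace}.

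For (b), $Q$ supports $x^*$, so $\ip Q{S(x^*)}=\kappa\cdot x^*=L^*/2$ by \eqref{eq:trace}.
The eigenvalue condition gives $\pi(x^*)=\kappa\cdot x^*$.
In any case $Q/2$ supports $x^*/\sqrt2$.
This design has loss $L^*/\sqrt2$ and price at most $L^*/\sqrt2$.
If $d=1$, then $\pi(x)\ge2\kappa\cdot x$ for all $x$, and the minimum of $\ip Q{S(x)}+2\kappa\cdot x$ is $\sqrt2L^*$ by scaling.
\end{proof}

\begin{remark}
The optimal menu of \citet{pw} consists of indicator contracts divided by the prior.
The menu \eqref{eq:menu} keeps their division by the prior and widens each indicator into a bell.
The shape of the bell steers the agent's choice among sources.

Their price also has a forging interpretation.
An uninformed agent can announce signal $\sigma$ with probability proportional to $\max_\omega\Pr(\sigma\mid\omega)$.
This keeps a fraction $\beta=1/\sum_\sigma\max_\omega\Pr(\sigma\mid\omega)$ of the payment, and their price is $\kappa/(1-\beta)$.
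The quantity $\log(1/\beta)$ is known as maximal leakage \citep{issa}; see also \citet{alvim}.
\end{remark}

\section{Smooth Signals and Adaptive Agents}\label{sec:smooth}
We now let the signals be non-Gaussian and let the agent choose each draw in light of the previous ones.
The informativeness of a source may depend on the outcome, so we also let the plan depend on it.

\subsection{Model and optimization problem}
\begin{definition}[Smooth setting]
The outcome $W$ has a continuous positive density on a compact convex set $\Omega\subset\reals^d$ with nonempty interior.
A draw from source $i$ costs $\kappa_i$ and takes values in a finite alphabet.
Draws are independent given $W=w$.
Their probabilities $p_i(\sigma\mid w)$ are positive and twice continuously differentiable on a neighborhood of $\Omega$.
The map $w\mapsto p(w):=(p_i(\cdot\mid w))_{i\le k}$ is injective on $\Omega$.
\end{definition}
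Let $F_i(w)$ be the Fisher information of one draw from source $i$, and let $J_w(y)=\sum_iy_iF_i(w)$.
A \emph{plan} is a continuous function $x:\Omega\to\reals^k_+$ with $J_w(x(w))\succ0$ for all $w$.
Write $S_w=J_w(x(w))^{-1}$.
Let $\pi(w)$ be the value of \eqref{P1} for the design $x(w)$ and the matrices $F_i(w)$.

A strategy is any adaptive, randomized rule for drawing, stopping and choosing a contract.
Let $N$ be the vector that counts its draws from each source.

\begin{definition}[Asymptotic elicitation]
Strategies $s_n$ \emph{follow} $x$ if $N/n\to x(W)$ in probability and, for some constant $L$, they never take more than $Ln$ draws.
Menus $T_n$ \emph{asymptotically elicit} $x$, with payments $P_n$, if some such strategies have finite expected payments $P_n$ and utilities within $o(n)$ of the supremum over all strategies.
\end{definition}
The bound $Ln$ is part of the plan and does not restrict deviations.

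\subsection{Results}
\begin{theorem}\label{thm:main}
Let $x$ be a plan in a smooth setting.
\begin{enumerate}
\item[(a)] If menus asymptotically elicit $x$, then $\liminf P_n/n\ge\E\pi(W)$.
\item[(b)] If $x(w)$ is efficient for almost every $w$, then some menus asymptotically elicit $x$ with $P_n/n\to\E\pi(W)$.
\item[(c)] Suppose that $x(w)$ has a positive definite supporting matrix for almost every $w$.
Then the menus in (b) can be chosen so that \emph{every} sequence of strategies within $1$ of the optimal utility has $J_W(N/n)\to J_W(x(W))$ in probability and expected payment $n\E\pi(W)+o(n)$.
\end{enumerate}
\end{theorem}

The agent can locate $W$ approximately at cost $o(n)$, so she can deviate in one small region at a time.
This is why the formula holds separately at each outcome.
The proof needs two approximation lemmas, which are proved in Appendix~\ref{app}.
The first extends forging to discrete data.
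The second shows that adaptivity gains nothing against a bell.

Call a sequence \emph{negligible} if it is $o(n^{-c})$ for every $c$.
Write $\Pr_w$ for probability given $W=w$.
A \emph{pilot} takes $\lceil n^{0.9}\rceil$ draws from each source and returns a point $v\in\Omega$ whose $p(v)$ is closest to the empirical frequencies.
It is \emph{good} if $|v-W|\le n^{-0.4}$.
The derivative of $p$ is injective because $\sum_iF_i(w)\succ0$.
Together with injectivity of $p$ and compactness, this gives $|v-w|=O(|p(v)-p(w)|)$.
By Hoeffding's inequality, the probability of a bad pilot is therefore negligible, uniformly in $w$.

A \emph{table for $y$} lists how often each symbol occurs in $\lfloor ny_i\rfloor$ draws from each source $i$.

\begin{lemma}\label{lem:table}
Fix $y,y'\in\reals_+^k$ and a compact set $U\subseteq\Omega$ with $0\prec J_v(y)\preceq\frac32J_v(y')$ for all $v\in U$.
Let $\beta_U=\min_{v\in U}\beta(J_v(y)^{-1},J_v(y')^{-1})$, and let $C$ be a genuine table for $y$.
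For each $v\in U$, there is a randomized map that turns a genuine table for $y'$ into a table $\tilde C$ for $y$, with the following property.
Uniformly over $v\in U$, over $w\in\Omega$ with $|w-v|\le n^{-0.4}$, and over functions $f$ with values in $[0,1]$,
\begin{align}
\E_wf(\tilde C)&\ge(\beta_U-o(1))\E_wf(C)-r_n,\label{eq:dominate}\\
\E_wf(\tilde C)&\le O(1)\sqrt{\E_wf(C)}+o(1),\label{eq:contig}
\end{align}
where $r_n$ is negligible.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume that the lower limit is finite, and pass to a subsequence that attains it.
Let $\mu_n(E)$ be $1/n$ times the expected payment to $s_n$ on the event $W\in E$.
Along a further subsequence, $\mu_n$ converges weakly to a measure $\mu$ with $\mu(\Omega)=\lim P_n/n$.
By the Lebesgue differentiation theorem, for almost every interior $w_0$ the ratio $\mu(U)/\Pr(W\in U)$ has a finite limit $g(w_0)$ as closed balls $U$ centered at $w_0$ shrink.
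Moreover, $\E g(W)\le\mu(\Omega)$.
It suffices to show $g(w_0)\ge\pi(w_0)$.

Put $y=x(w_0)$, and fix $y'\in\reals_+^k$ near $y$ and $\delta>0$.
Take $U$ small enough that Lemma~\ref{lem:table} applies and $|x_i(w)-y_i|\le\delta$ for all $w\in U$ and all $i$.
Write $\bar\kappa=\sum_i\kappa_i$.

\emph{Running $s_n$ on a table.}
The \emph{completion} of a table $C$ for $y$ is the following procedure.
Put each source's symbols in a uniformly random order and feed them to $s_n$ as its first draws from that source.
If $s_n$ asks for more, buy real draws.
Finally, select the contract that $s_n$ selects.
When $C$ is genuine, this reproduces the law of a run of $s_n$ given $W$.
All symbol sequences have positive probability, so every completion buys at most $Ln$ draws.

Let $\bar t(C,w)\ge0$ be the completion's expected payment given $W=w$.
The agent is free to invent any fixed table and complete it.
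This costs $O(n)$, and her optimal utility is at most $P_n+o(n)$.
So $\E\bar t(C,W)=O(n)$, uniformly over fixed tables $C$.
There are only polynomially many tables, and hence
\begin{equation}\label{eq:rare}
r_n\sum_C\E\bar t(C,W)\to0.
\end{equation}
This is the step that controls large prizes on rare data.

\emph{The deviation.}
The agent runs a pilot.
If $v\notin U$, she runs $s_n$ on fresh draws.
If $v\in U$, she buys a table for $y'$, converts it to $\tilde C$, and completes $\tilde C$.
We compare this with ignoring the pilot and always running $s_n$.
The pilot costs $o(n)$.
Given $W$, it is independent of the fresh draws, so bad pilots lose only a negligible multiple of $P_n+O(n)$.

Let $q_n(w)=\Pr_w(v\in U\text{ and the pilot is good})$.
This tends to $1$ in the interior of $U$, and it vanishes at distance more than $n^{-0.4}$ from $U$.
Therefore $\E q_n(W)\to\Pr(W\in U)$ and $\limsup\int q_n\,d\mu_n\le\mu(U)$.

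\emph{Its payment.}
Apply \eqref{eq:dominate} to the indicator of each table, multiply by $\bar t(C,w)$, and sum.
After averaging over the pilot and $W$, the additive errors vanish by \eqref{eq:rare}.
So the deviation loses at most $n(1-\beta_U)\mu(U)+o(n)$ in expected payment.

\emph{Its cost.}
Let $h(C,w)$ be the probability that the completion buys more than $2\delta n$ draws from some source.
For a genuine table, $\E[q_n(W)h(C,W)]\to0$, because $s_n$ follows $x$.
By \eqref{eq:contig} and Jensen's inequality, the corresponding expectation for $\tilde C$ also tends to zero.
So on good pilots with $v\in U$, the deviation's expected spending is at most
\[
n(\kappa\cdot y'+2\delta\bar\kappa)\Pr(W\in U)+o(n).
\]
On the same event, $s_n$ spends at least $n(\kappa\cdot y-\delta\bar\kappa)\Pr(W\in U)-o(n)$.

\emph{Conclusion.}
The deviation gains at most $o(n)$, so
\[
(1-\beta_U)\,\mu(U)\ge\big(\kappa\cdot(y-y')-3\delta\bar\kappa\big)\Pr(W\in U).
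\]
A simpler deviation is to stop and select any contract when $v\in U$.
In the same way, it gives $\mu(U)\ge(\kappa\cdot y-\delta\bar\kappa)\Pr(W\in U)$.
Divide both inequalities by $\Pr(W\in U)$, shrink $U$, and let $\delta\to0$.
We obtain the hypotheses of Lemma~\ref{lem:dual} with $P=g(w_0)$ and $S(\cdot)=J_{w_0}(\cdot)^{-1}$.
Hence $g(w_0)\ge\pi(w_0)$.
\end{proof}

For the upper bound we use bells of width $n^{-1/2}$ whose height and shape depend on the outcome.

\begin{lemma}\label{lem:adaptive}
Let $\alpha(w)>0$ be bounded and measurable, and let $B(w)\succeq0$ be measurable and positive definite almost everywhere.
Consider the menu
\begin{equation}\label{eq:smoothmenu}
t_m(w)=n\,\alpha(w)\exp\big(-\tfrac n2(w-m)^\top B(w)(w-m)\big),\qquad m\in\reals^d.
\end{equation}
Define
\[
V_w(y)=\alpha(w)\left(\frac{\det J_w(y)}{\det(J_w(y)+B(w))}\right)^{1/2}.
\]
Then, uniformly over strategies with utility at least $-1$, the expected payment is at most $n\E V_W(N/n)+o(n)$.
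\end{lemma}
When $J_w(y)\succ0$, the number $V_w(y)$ is the value \eqref{eq:bell} at covariance $J_w(y)^{-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
A matrix $M\succeq0$ supports $x(w)$ exactly when $\ip M{S_wF_i(w)S_w}\le\kappa_i$ for all $i$ and $\ip M{S_w}=\kappa\cdot x(w)$.
So the set of such pairs $(w,M)$ is compact.
Its projection is closed and has full measure, so it is all of $\Omega$.
By measurable selection, choose supporting matrices $M_0(w)$ and $M_1(w)$, where the first is optimal in \eqref{P1} and the second has the largest possible minimum eigenvalue.

Fix $\eta\in(0,1)$.
Put $M=(1-\eta)M_0+\eta M_1$ and $P(w)=(1+2\eta)\pi(w)$.
By \eqref{eq:trace}, $\pi$ is bounded and $2\lmax(M(w)S_w)\le(1+\eta)\pi(w)$.
Lemma~\ref{lem:bell} therefore gives bells $(\alpha(w),B(w))$ with $\alpha$ bounded.
In case (c), $B(w)\succ0$ almost everywhere.
Otherwise, add a small multiple of $I$ to $B$.
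This only lowers payments, and we take it small enough to lower each $V(S_w)$ by at most $\eta$.
By Lemma~\ref{lem:bell}, \eqref{eq:support} and continuity in $y$, for almost every $w$ the gap
\[
\Gamma_w(y):=\big[P(w)-\kappa\cdot x(w)\big]-\big[V_w(y)-\kappa\cdot y\big]
\]
is nonnegative on $\reals_+^k$.
Also $\Gamma_w(x(w))\le\eta$, and $\Gamma_w(x(w))=0$ in case (c).
Offer the menu \eqref{eq:smoothmenu}.
By Lemma~\ref{lem:adaptive}, every strategy with utility at least $-1$ satisfies
\begin{equation}\label{eq:utility}
\text{utility}/n\le\E[P(W)-\kappa\cdot x(W)]-\E\Gamma_W(N/n)+o(1).
\end{equation}

Now let $s_n$ run a pilot, take $\lceil nx_i(v)\rceil$ fresh draws from each source, and choose
\[
m=v+\frac1nS_v\sum_{\text{fresh draws }(i,\sigma)}\nabla\log p_i(\sigma\mid v).
\]
These strategies follow $x$.
Given $W=w$ and a good pilot, the sum has independent bounded terms.
Its mean is $nS_v^{-1}(w-v)+O(n^{0.2})$, and its covariance is $n(S_w^{-1}+o(1))$.
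By the central limit theorem, $\sqrt n(m-w)$ converges in law to $\Normal(0,S_w)$.
So $s_n$ is paid $n\E V_W(x(W))+o(n)$ and spends $n\E[\kappa\cdot x(W)]+o(n)$.
By \eqref{eq:utility}, it is within $\eta n+o(n)$ of optimal.
Its payment is within $O(\eta n)+o(n)$ of $n\E\pi(W)$.
Letting $\eta$ tend to zero slowly with $n$ proves (b).

For (c), keep $\eta$ fixed and take any strategies within $1$ of optimal.
Comparing them with $s_n$ in \eqref{eq:utility} gives $\E\Gamma_W(N/n)\to0$ and $\text{utility}/n\to\E[P(W)-\kappa\cdot x(W)]$.
For almost every $w$, the function $\Gamma_w$ is continuous and tends to infinity with $|y|$.
It is positive when $J_w(y)$ is singular, since then $V_w(y)=0$.
By the equality case of Lemma~\ref{lem:bell}, it therefore vanishes only where $J_w(y)=J_w(x(w))$.
It follows that $J_W(N/n)\to J_W(x(W))$ in probability.

By bounded convergence, $\E V_W(N/n)\to\E P(W)$.
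The definition of $\Gamma$ then gives $\E[\kappa\cdot N/n]\to\E[\kappa\cdot x(W)]$.
Adding cost to utility, the expected payment is $n\E P(W)+o(n)$.
These limits hold for every such sequence of strategies, so they are uniform.
We may again let $\eta$ tend to zero slowly.
\end{proof}

\begin{remark}
Eliminating the rent need not involve enormous prizes.
For a D-optimal design with $d\ge3$, Lemma~\ref{lem:bell} applies with $P$ equal to the cost.
The bell has height $(1-2/d)^{-d/2}P$, which is at most $3\sqrt3\,P$ and tends to $eP$ as $d$ grows.
\end{remark}

\begin{remark}
A continuum of outcomes matters here.
Suppose instead that $\Omega$ is a fixed finite set, identified by a single source.
From $n-1$ draws the agent can determine $W$ except with probability $e^{-cn}$, for some $c>0$ and all large $n$.
She can then simulate all $n$ draws.
So eliciting exactly $n$ draws requires a payment of at least $\kappa e^{cn}$.
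\end{remark}

\section{The General Problem}
We now add a costly hidden action and hide the state as well.
The state is $\theta\sim\Normal(0,K_0^{-1})$, with $K_0\succ0$.
The agent buys Gaussian signals about $\theta$, as in Section~\ref{sec:gauss}, in finitely many adaptively chosen batches.
If her total purchase is $x$, her posterior is normal with precision $K(x)=K_0+\sum_ix_iF_i$.

After choosing a contract, she privately chooses a target $a\in\reals^d$ and an effort $e\in\reals_+^l$.
The target is free, and effort costs $c\cdot e$ with each $c_j>0$.
Effort determines an execution precision $H(e)=H_0+\sum_je_jH_j$, where $H_0\succ0$ and $H_j\succeq0$.
The principal observes only
\[
W=\theta-a+\xi,\qquad\xi\sim\Normal\big(0,\ H(e)^{-1}+S_0\big),
\]
where $\xi$ is fresh noise and $S_0\succeq0$ is fixed.

The plan $(x,e)$ is to buy $x$, aim at the posterior mean, and exert $e$.
Under it, $W$ is centered normal with covariance
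\[
S(x,e)=S_0+K(x)^{-1}+H(e)^{-1}.
\]
We regard $(x,e)$ as one design with cost vector $(\kappa,c)$, and define $\pi(x,e)$ by \eqref{P1}.
The derivatives are $K^{-1}F_iK^{-1}$ and $H^{-1}H_jH^{-1}$.
So one matrix $M$ must justify both the information and the effort.

\begin{theorem}\label{thm:general}
In this model, a plan $(x,e)$ can be elicited if and only if it has a supporting matrix, and then a single contract suffices.
For such a plan:
\begin{enumerate}
\item[(a)] The price is at least $\pi(x,e)$, with equality if $d\le2$.
\item[(b)] If $K_0\preceq\delta K(x)$ and $H_0\preceq\delta H(e)$ for some $\delta<1$, then the price is at most $\pi(x,e)/(1-\delta)$.
\end{enumerate}
Moreover, under any menu with finite optimal utility, an optimal strategy whose final $(x,e)$ is random is paid at least $\E\pi(x,e)$.
\end{theorem}
\begin{proof}
For a menu $T$, let $V_T(S')=\sup_{t\in T,\,h\in\reals^d}\E t(h+Z)$, where $Z\sim\Normal(0,S')$.
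After any history with total purchase $x'$, effort $e'$ makes $W$ normal with covariance $S(x',e')$, and the target can give it any mean.
The agent's optimal utility is therefore
\[
\sup_{x',e'}\big[V_T(S(x',e'))-\kappa\cdot x'-c\cdot e'\big]\ge0.
\]
If this is finite, an optimal strategy almost surely ends at a maximizer $(x,e)$, with conditional expected payment $P=V_T(S(x,e))$.
In particular, $P$ is at least the cost.

Let $S=S(x,e)$, and take any $S'$ and the corresponding $S''$ from Lemma~\ref{lem:forge}.
The law $\Normal(0,S'')$ is a mixture of translates of $\Normal(0,S')$.
So $V_T(S')\ge V_T(S'')\ge\beta(S,S')P$.
Since $(x,e)$ is a maximizer, Lemma~\ref{lem:dual} gives $P\ge\pi(x,e)$.
This proves necessity and both lower bounds.

Conversely, let $M$ be optimal in \eqref{P1}, and put $\tau=\ip M{K^{-1}+H^{-1}}$.
For any $P>\max\{\tau,2\lmax(MS)\}$, offer only the bell of Lemma~\ref{lem:bell} with $K_1=K$ and $K_2=H$.
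That lemma and \eqref{eq:support} give
\[
V(S(x',e'))\le P+\kappa\cdot(x'-x)+c\cdot(e'-e).
\]
By \eqref{eq:bell}, aiming at the posterior mean is optimal.
So the contract elicits the plan and pays $P$.

It remains to bound $\tau$.
If $d\le2$, then $\tau\le\tr(MS)\le2\lmax(MS)$, which gives (a).
Under the hypothesis of (b), the support equations give
\[
\tau=\kappa\cdot x+c\cdot e+\ip{K^{-1}MK^{-1}}{K_0}+\ip{H^{-1}MH^{-1}}{H_0}\le\kappa\cdot x+c\cdot e+\delta\tau.
\]
Hence $\tau\le\pi(x,e)/(1-\delta)$.
\end{proof}

Because the lower bound covers all adaptive behavior, we can also optimize over plans.
\begin{corollary}
In this model, let $d\le2$ and $Q\succeq0$.
The infimum of $\E[W^\top QW]$ plus the expected payment, over all menus and all optimal strategies for them, equals $\inf_{x,e}[\ip Q{S(x,e)}+\pi(x,e)]$.
\end{corollary}
\begin{proof}
Every strategy has $\E[W^\top QW]\ge\E\ip Q{S(x,e)}$, with equality if it aims at the posterior mean.
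Now apply Theorem~\ref{thm:general}.
\end{proof}

\section{Future Work}
Theorem~\ref{thm:main} prices plans whose sample sizes are determined by the outcome in the limit.
It does not price stopping rules that remain random at order $n$, and we do not know whether a principal with quadratic loss can profit from inducing them.
In the general problem, the exact price for $d\ge3$ remains open when the agent's free precision is substantial.
It would also be useful to allow a cost for the target, since the agent's information would then affect what her action costs.
Finally, our menus require knowledge of the sources and their costs.
One can ask how much rent is needed when these are known only approximately.

\appendix
\section{Omitted Proofs}\label{app}
\subsection{Forging discrete data}
We use the local limit theorem for the multinomial distribution, a consequence of Stirling's formula (see \citealp{ouimet}).
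Consider $\nu$ trials whose probabilities lie in a compact subset of the open simplex, and drop one coordinate.
The theorem says that, uniformly over count vectors within $O(\sqrt\nu\log\nu)$ of the mean, the probability is $1+o(1)$ times the normal density with the same mean and covariance.

\begin{proof}[Proof of Lemma~\ref{lem:table}]
For laws depending on $(n,v,w)$, write $\rho\approx\rho'$ if
\[
\int f\,d\rho\le(1+o(1))\int f\,d\rho'+r_n
\]
and the same holds with $\rho$ and $\rho'$ exchanged.
Here $r_n$ is negligible, and the bounds are uniform in $v$, $w$ and functions $f$ with values in $[0,1]$.
This relation is preserved by finite products and by applying a common randomized map.

Ignore sources with $y_i=0$, and drop one symbol from each remaining alphabet.
Write $p_i(w)$ for the remaining probabilities and $\dot p_i(w)$ for their derivative.
Let $\Psi_i=\operatorname{diag}(p_i)-p_ip_i^\top$, so that $F_i=\dot p_i^\top\Psi_i^{-1}\dot p_i$.
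Add independent noise $\zeta_i$, uniform on the centered unit cube, to the count vector $C_i$, and put
\[
Z_i=\frac{C_i+\zeta_i}{\lfloor ny_i\rfloor}-p_i(v).
\]
The table is recovered from $Z=(Z_i)_i$ by rescaling and rounding.
Extend this recovery map to all real vectors by returning a fixed table whenever the result is invalid.
We claim that
\begin{equation}\label{eq:llt}
\text{the law of $Z_i$ given $W=w$}\ \approx\ \Normal\Big(\dot p_i(v)(w-v),\ \frac{\Psi_i(v)}{ny_i}\Big).
\end{equation}
Both laws put negligible mass outside the ball of radius $n^{-1/2}\log n$ around $p_i(w)-p_i(v)$, by Hoeffding's inequality and the Gaussian tail bound.
Inside the ball, the local limit theorem shows that the density of $Z_i$ is $1+o(1)$ times the normal density with mean $p_i(w)-p_i(v)$ and covariance $\Psi_i(w)/\lfloor ny_i\rfloor$.
The mean in \eqref{eq:llt} differs from this by $O(n^{-0.8})$, which changes the log density by $O(n^{-0.3}\log n)$.
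The covariance has relative error $O(n^{-0.4})$, which changes the log density by $O(n^{-0.4}\log^2n)$.
This proves \eqref{eq:llt}.
The same holds for the vector $Z'$ built from a table for $y'$.

The right side of \eqref{eq:llt} is a Gaussian linear model in $w-v$.
Put $S=J_v(y)^{-1}$ and $S'=J_v(y')^{-1}$.
In that model, $Z$ is determined by its least squares estimate $Y\sim\Normal(w-v,S/n)$ and an independent residual whose law does not depend on $w$.
The forger computes the least squares estimate from $Z'$ and adds $\Normal(0,(S''-S')/n)$ noise, with $S''$ from Lemma~\ref{lem:forge}.
She combines the result with a freshly drawn residual to form $\tilde Z$.
The recovery map then gives $\tilde C$.

If $Z$ and $Z'$ had exactly their Gaussian laws, the likelihood ratio of $\tilde Z$ to $Z$ would be $(\varphi_{S''}/\varphi_S)(\sqrt n(Y-w+v))$.
This ratio is at least $\beta_U$.
The eigenvalues $\lambda_j''$ of $S^{-1}S''$ lie in $[1,\frac32]$, so its second moment is
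\[
\prod_j\big(\lambda_j''(2-\lambda_j'')\big)^{-1/2}\le(4/3)^{d/2}.
\]
The first fact gives \eqref{eq:dominate} in the Gaussian model.
The second gives \eqref{eq:contig} there, by the Cauchy--Schwarz inequality.
Applying \eqref{eq:llt} to both $Z$ and $Z'$ transfers these inequalities to the actual tables.
\end{proof}

\subsection{Adaptive sampling against a bell}
We use the Bernstein--von Mises theorem \citep[Theorem~10.1]{vdv}.
Suppose an i.i.d.\ model is differentiable in quadratic mean at an interior point $w$, with nonsingular Fisher information $F$.
Suppose that $w$ can be tested uniformly consistently against the complement of each neighborhood, and that the prior density is continuous and positive at $w$.
Then, after $\nu$ observations from $w$, the total variation distance between the posterior and $\Normal(\hat w,(\nu F)^{-1})$ tends to zero in probability, for some $\hat w=w+O_P(\nu^{-1/2})$.

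These hypotheses hold in a smooth setting with a plan, if one observation is a fixed block containing at least one draw from each source.
The tests compare empirical frequencies with $p(w)$.

\begin{proof}[Proof of Lemma~\ref{lem:adaptive}]
Think of each source's draws as generated in advance.
Fix $\delta>0$ and put $\nu=\lceil\delta n\rceil$.
For a vector $j$ of positive integers, let $\Pi_j$ be the posterior given the first $\nu j_i$ draws from each source $i$.
These draws form $\nu$ independent blocks.
So for fixed $j$, the total variation distance from $\Pi_j$ to a normal law with covariance $(nJ_W(\delta j))^{-1}$ tends to zero in probability.

Let $W'$ be a draw from $\Pi_j$.
It has the same law as $W$, and $W'-W\to0$ in probability.
By Lusin's theorem, $\alpha$ and $B$ are continuous on a compact set of probability arbitrarily close to one.
It follows that $(\alpha,B)(W')\to(\alpha,B)(W)$ in probability.
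Since $B(W)\succ0$ almost surely and $\alpha$ is bounded,
\[
\E\sup_u\Big|\alpha(W')e^{-u^\top B(W')u/2}-\alpha(W)e^{-u^\top B(W)u/2}\Big|\to0.
\]
Combining this with the normal approximation and \eqref{eq:bell} gives
\begin{equation}\label{eq:posterior}
\frac1n\sup_m\int t_m\,d\Pi_j\le V_W(\delta j)+\epsilon_{j,n},\qquad\text{where }\epsilon_{j,n}\ge0\text{ and }\E\epsilon_{j,n}\to0.
\end{equation}
These errors do not depend on any strategy.

Now take a strategy with utility at least $-1$.
Payments are $O(n)$, so its expected cost is $O(n)$.
Hence $\Pr(\max_iN_i>\ell n)=O(1/\ell)$ for every $\ell\ge1$.
After it stops, reveal further draws until each count reaches the next multiple of $\nu$, and write the final counts as $\nu j$.
The decisions about what to draw contribute a factor to the likelihood that does not depend on $w$.
So the posterior given everything observed is $\Pi_j$.

On the event $\max_iN_i\le\ell n$, the vector $j$ lies in a fixed finite set, and $|\delta j_i-N_i/n|\le2\delta$ for all $i$ and large $n$.
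Let $\omega_w$ be the modulus of continuity of $V_w$ on $[0,\ell+2\delta]^k$, in the maximum norm.
By \eqref{eq:posterior}, the expected payment divided by $n$ is at most
\[
\E V_W(N/n)+\E\omega_W(2\delta)+O(1/\ell)+o(1),
\]
uniformly over the strategy.
For fixed $\ell$, bounded convergence gives $\E\omega_W(2\delta)\to0$ as $\delta\to0$.
Letting $n\to\infty$, then $\delta\to0$, and then $\ell\to\infty$ completes the proof.
\end{proof}

\end{document}
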